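# Global Separation of Network Composition from Transmission Strength under Biased Network Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When reports of a network carry systematic bias, outcomes must determine both the bias and the strength of transmission. Papamichalis, Ruane and Papamichalis (2026) found the exact first-order condition for this to be possible locally. That condition does not give global identification: it can hold at two parameter values that have the same data law and opposite strengths. We give a necessary and sufficient condition for global identification at almost every network, for every linear bias design and with no low-dimensional restriction on composition. One outcome equation more than the local count always identifies strength, even if composition is not identified. A just-identified block of composition parameters is globally identified exactly when it satisfies a sign condition or its bias is categorical. On a complete support with an intercept, the criterion for strength reduces to two matrix ranks, and when it fails the sign of strength is unidentified on an open set of networks. Sufficient conditions are given for nonlinear analytic charts.

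*Keywords:* global identification; errors in variables; latent networks; reporting bias; independent transversals.

## 1 Introduction

Suppose that both parties to a trade flow overstate trade within a bloc by the same unknown factor. Comparing their reports cannot reveal this factor. A researcher who relates output to lagged output in partner countries must then recover two things from the outcomes: the reporting factor and the strength of transmission. The question is whether two quite different answers can fit the population data equally well.

Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, introduced a joint model of outcomes and network reports for such problems. Their main identification result, Theorem 6.1, characterizes regular local identification by positive definiteness of a profiled information matrix $\mathcal I_c$. Its global identification statement covers a design in which the reports alone determine the network. When outcomes are needed to recover composition, the result is first order. Section 3.2 shows what this leaves open: in a four-node design, strengths $0.5$ and $-0.5$ generate the same law, and $\mathcal I_c\succ0$ at both.

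We address three questions. When is strength globally identified? When are strength and composition globally identified together? Which conclusions extend to nonlinear charts?

The difficulty lies in groups of outcome equations that contain exactly as many unknowns as equations. Dimension counting does not decide whether such a group has a second solution. Neither does a change of sign of its Jacobian determinant, because second solutions may occur only on a null set of networks. An exact criterion must classify the designs in which this happens.

Table 1 lists the closest results. In network econometrics, de Paula, Rasul and Souza (2019) obtain global identification of a fixed network from a panel, and Martellosio (2020) studies identification failures with a known network. Lewbel, Qu and Tang (2025) treat misclassified links, and Hayes and Levin (2026) treat noisy low-rank networks. Here there is one date, and the error includes an arbitrary declared space of systematic biases.

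The proofs use several known ideas. That one additional generic measurement removes isolated false solutions is the principle of Sontag (1996, 2026) and Gesmundo, Grosdos and Uschmajew (2025); Lemma S2 is a variant. The rank formula and block decomposition follow Rado (1942) and Dulmage and Mendelsohn (1958). Lemma S9 is a case of the generic hyperplane theorem of Lovász (1977). Sign conditions for injectivity appear in Gale and Nikaido (1965) and Müller et al. (2016), and componentwise mean-value arguments in Feliu, Müller and Regensburger (2019). The categorical blocks found below are a real-exponent counterpart of the polynomial systems with a single complex solution classified by Esterov and Gusev (2015). Our proof does not use their theorem.

*Table 1: The closest identification and uniqueness results.*

| Result | Setting | Conclusion |
|---|---|---|
| PRP, Theorem 6.1(c) | outcomes and biased reports | exact, local |
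| PRP, Theorem 6.1(d) | reports determine the network | sufficient, global |
| Sontag; Gesmundo et al. | a spare generic measurement | sufficient, global |
| Esterov and Gusev | square polynomial systems | exact, complex solutions |
| This paper | outcomes and biased reports | exact, global, almost every network |

There are three contributions. First, Theorem 4.1 gives necessary and sufficient conditions for global identification of strength, and of the whole target, at almost every network. Second, Corollary 4.2 reduces the strength criterion to two ranks on the complete support, and shows that its failure permits strength ratios in any prescribed interval. Third, Theorem 4.3 shows that for analytic charts the PRP condition becomes a global one if it survives the deletion of certain outcomes.

As in PRP, strength is a predictive coefficient. All proofs are in the Supplement.

**Notation.** We write $[N]=\{1,\dots,N\}$. Products and exponentials of arrays are entrywise. For a probability vector $w$, put $\langle h\rangle=\sum_jw_jh_j$ and $\operatorname{cov}_w(h,y)=\langle hy\rangle-\langle h\rangle\langle y\rangle$. "Almost every" refers to Lebesgue measure.

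## 2 Outcome–report model and observational equivalence

### 2.1 Networks and channels

Fix a date and condition on the lag vector $y\in\mathbb R^N$ and on the designs. Row $i$ has partner set $S_i\subset[N]\setminus\{i\}$, and $\mathcal E$ is the set of eligible dyads. A network $W=(w_1,\dots,w_N)$ has each row in the open simplex $\Delta_i$ on $S_i$. The exposure of a row is $g(w)=\langle y\rangle$. For $v\in\mathbb R^{\mathcal E}$ with rows $v_i$, the tilted network $W^v$ has rows
$$
w_i^{v_i}=\frac{w_ie^{v_i}}{\sum_jw_{ij}e^{v_{ij}}}.
$$

Let $m$ be the row-centered logarithm of $W$. The PRP model is
$$
Y=X\gamma+\beta Wy+\varepsilon,\qquad z=U\lambda+Am+\upsilon. \tag{1}
$$
The errors are independent centered Gaussian vectors whose positive definite covariances vary independently of the means. The coefficients $\gamma$ and $\lambda$ are unrestricted nuisances. The columns of $U$ contain row levels and the declared biases.

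Until Section 4.3 the chart is affine: $m=m_0+\Psi\eta$ with $\eta\in\mathbb R^q$, a known offset $m_0$, and independent row-centered columns in $\Psi$. This includes the *saturated* chart, which allows every network on $\mathcal E$. The target is $(\beta,\eta)$, or equivalently $(\beta,W)$. Define
$$
V=\{\Psi h:A\Psi h\in\operatorname{col}U\},\qquad \mathcal X=\operatorname{col}X,\qquad k=\dim V,\qquad p=\dim\mathcal X.
$$
The space $V$ consists of the composition changes that reports cannot see. In PRP's notation it is $\Psi\ker Q$.

### 2.2 Local and global identification

Two targets $(\beta,W)$ and $(\beta',W')$ give the same law, for suitable nuisances, exactly when
$$
W'=W^v\ \text{ for some }v\in V,\qquad \beta'W'y-\beta Wy\in\mathcal X. \tag{2}
$$
A quantity is *globally identified* at $(\beta,W)$ if it has the same value at every equivalent target. The linearization of (2) in row $i$ is
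$$
\ell_i\{(x,b,v);w\}=x_i+b\,g(w)+\operatorname{cov}_w(v_i,y),\qquad (x,b,v)\in\mathcal X\times\mathbb R\times V. \tag{3}
$$
For $\beta\ne0$, PRP's condition $\mathcal I_c\succ0$ says that the $N$ forms $\ell_i(\cdot\,;w_i)$ have no common nonzero root.

We use one standing condition.

**(A)** The strength $\beta$ is nonzero, every row has at least three partners, the lags are pairwise distinct, and $X$ has no zero row.

Lags generated by (1) are distinct almost surely, and an intercept rules out zero rows. The case $\beta=0$ is immediate from (2): the target is globally identified exactly when $V=0$ and $Wy\notin\mathcal X$.

For $\beta\neq0$, global identification does not depend on the value of $\beta$. We call a quantity *generically identified* if it is globally identified at almost every network. In the saturated chart this means almost every parameter value. Section 5 treats smaller charts.

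## 3 Surplus, blocks, and a worked example

### 3.1 Three objects computed from the design

**The surplus.** For a set $J$ of rows, let $\mathcal X_J$ and $V_J$ be the images of $\mathcal X$ and $V$ under restriction to those rows. Put
$$
\rho(J)=\dim\mathcal X_J+\dim V_J,\qquad s=\max_{J\subset[N]}\{|J|-\rho(J)\}\ge0.
$$
The *surplus* $s$ counts the outcome equations left over for strength. It is computed by one rank: by (S2) below, the forms (3) restricted to $b=0$ have rank $N-s$ at almost every network.

**The core.** Since $\rho$ is submodular, the maximizing sets are closed under union and intersection. The smallest maximizer $K$ is the *core*. It is nonempty when $s\ge1$.

Call the core *monotone* if there is no $(x,b,v)$ for which every function $\ell_i\{(x,b,v);\cdot\}$, $i\in K$, takes both signs on $\Delta_i$. On a slice of the closed simplex where $g$ is constant, $\ell_i$ is affine, and the vertices of the slice lie on edges. Signs therefore need only be checked on edges, where $\ell_i$ is the quadratic
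$$
x_i+b\{ty_j+(1-t)y_l\}+t(1-t)(v_{ij}-v_{il})(y_j-y_l),\qquad 0\le t\le1.
$$

**The blocks.** Suppose $s=N-p-k\ge1$, so that $[N]$ is a maximizer. Choose any maximal chain of maximizers $K=K_0\subsetneq\dots\subsetneq K_M=[N]$. Block $\nu\ge1$ has rows $B_\nu=K_\nu\setminus K_{\nu-1}$ and parameter spaces
$$
\mathcal X^\nu=\{x_{B_\nu}:x\in\mathcal X,\ x_{K_{\nu-1}}=0\},\qquad
V^\nu=\{v_{B_\nu}:v\in V,\ v_{K_{\nu-1}}=0\}.
$$
Their dimensions sum to $|B_\nu|$. Two kinds of block matter.

- A block is *monotone* if there is no $(x,v)\in\mathcal X^\nu\times V^\nu$ such that, for every $i\in B_\nu$, the list
$$
x_i,\qquad (v_{ij}-v_{il})(y_j-y_l)\quad(j,l\in S_i) \tag{4}
$$
contains both a positive and a negative number.
- A block is *categorical* if $\mathcal X^\nu=0$ and $V^\nu$ is spanned by the row-centered class indicators of some partition of the dyads in its rows.

Each property is decided by finitely many linear equations and inequalities.

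### 3.2 A worked example

Take $N=4$, the complete support, $y=(-3,3,-1,1)$ and $X=[\mathbf 1,y]$. Every flow is reported twice. The report nuisances are the row levels and one common bias on flows within the blocs $\{1,2\}$ and $\{3,4\}$. Thus $V$ is spanned by the row-centered same-bloc indicator $v$. Let $W$ and $W'$ be the row normalizations of
$$
\begin{pmatrix}0&1&1&1\\1&0&1&1\\24&28&0&13\\3&4&7&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&4&1&1\\4&0&1&1\\24&28&0&52\\3&4&28&0\end{pmatrix}.
$$
They differ by a factor of four within blocs, so the reports cannot distinguish them. Their exposures are
$$
Wy=\left(1,-1,\tfrac5{13},-\tfrac27\right),\qquad W'y=\left(2,-2,\tfrac8{13},-\tfrac57\right).
$$
Since $Wy+W'y=-y\in\mathcal X$, the targets $(0.5,W)$ and $(-0.5,W')$ are equivalent.

Both targets satisfy the local condition. Subtract multiples of $y$ from the exposure and from its derivative along $v$, so that their first two coordinates vanish. The remaining coordinates, at $W$ and at $W'$, form the matrices
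$$
\begin{pmatrix}2/39&-58/585\\1/21&-17/126\end{pmatrix},\qquad
\begin{pmatrix}-2/39&-7/234\\-1/21&-2/315\end{pmatrix}.
$$
Their determinants are $-1/455$ and $-1/910$, so $\mathcal I_c\succ0$ at both. Here $s=1$, and Corollary 4.2 shows that sign reversal occurs on an open set of networks.

## 4 Global identification

### 4.1 The exact criterion

**Theorem 4.1 (Global identification of strength and composition).** *Assume model (1), an affine chart, and (A).*

*(a) Strength is generically identified if and only if one of the following holds:*

- *$s\ge2$;*
- *$s=1$, and either $V_K=0$ or the core is monotone.*

*In these cases the network rows in $K$ are also generically identified. If $s=0$, then at almost every network the identified set for strength contains an interval.*

*(b) If $s=N-p-k\ge1$, then $\mathcal I_c\succ0$ at almost every network. Otherwise $\mathcal I_c$ is singular at every network.*

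*(c) The target $(\beta,\eta)$ is generically identified if and only if $s=N-p-k\ge1$, the criterion in (a) holds, and every block is monotone or categorical.*

*(d) If the criterion in (a) or (c) fails, the corresponding quantity fails to be globally identified on a nonempty open set of networks.*

Part (b) expresses the PRP condition in terms of the design. Part (c) states exactly what must be added to it. Part (a) does not require composition to be identified, even locally, so it also applies to designs in which $\mathcal I_c$ is always singular. The proof is completed in Section S5.

As an illustration, let $V$ be spanned by a covariate that affects only row $i$, and suppose the other rows of $X$ have rank $p\le N-2$. Strength is then generically identified. Composition is generically identified exactly when the covariate takes only two values on $S_i$ or is a monotone function of the partners' lags.

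### 4.2 The complete support

Let $J_0=\{i:V_{\{i\}}=0\}$ be the set of rows that the reports determine.

**Corollary 4.2 (Two-rank criterion and sign reversal).** *In Theorem 4.1, suppose that the support is complete and $\mathbf 1\in\mathcal X$.*

*(a) Strength is generically identified if and only if $s\ge2$ or the rows of $X$ indexed by $J_0$ are linearly dependent.*

*(b) Otherwise, for every nonempty open interval $I\subset\mathbb R$, there is a nonempty open set of networks at which some equivalent target has $\beta'/\beta\in I$.*

*(c) Suppose that $k\ge1$ and that every nonzero $v\in V$ is nonzero in every row. Then $\mathcal I_c\succ0$ almost everywhere if and only if $N\ge p+k+1$. The target is generically identified if and only if $N\ge p+k+2$.*

With an intercept and the own lag as nuisances, part (c) allows $N-3$ invisible bias directions for local identification and exactly $N-4$ for global identification.

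### 4.3 Nonlinear charts

Now let $m$ be the row-centering of $m_0+\mu(\eta)$. Assume that $\mu$ is row-centered, injective and real analytic on a connected open set. Let $\zeta$ be a design variable, specified below.

Call a set of rows *dispensable* if, after its outcomes are deleted, $X$ has full column rank and $\mathcal I_c\succ0$ at some value of $(\beta,\eta,\zeta)$. A single evaluation can certify this.

**Theorem 4.3 (From local to global by deleting outcomes).** *Assume (A). The target is globally identified for almost every $(\beta,\eta,\zeta)$ in each of the following cases.*

*(a) The variable $\zeta=m_0$ ranges over $\mathbb R^{\mathcal E}$, and every single row is dispensable.*

*(b) The support is symmetric, $\zeta=m_0$ ranges over symmetric arrays, and every linked pair of rows is dispensable.*

*(c) The offset is fixed, possibly at zero, $\zeta=y$, and $X=[D,y]$ with $D$ fixed. For every $j$, the set $\{j\}\cup\{i:j\in S_i\}$ is dispensable.*

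Part (c) is intended for sparse supports. It needs no variation in the chart, because the lags have a density under the model.

## 5 Identification boundaries

**Exceptional networks.** "Almost every" cannot be replaced by "every". On the complete support some networks have constant $Wy$, and with an intercept their strength is unidentified whatever the surplus.

**Low-dimensional charts.** Theorem 4.1 applies to any affine chart, at any fixed $\eta$, for almost every offset. It also covers gravity charts with no offset and one continuously distributed covariate. Let $\Psi=[\psi,\Psi']$, where $\psi$ has a nonzero coefficient and, given the rest of the design, a density on the row-centered arrays. Suppose some row-centered array $a$ has $Aa\notin\operatorname{col}[U,A\Psi']$. Then almost surely $V$ equals the invisible space of $\Psi'$, and $W$ has a density.

A fixed low-dimensional chart without such variation may lie inside the exceptional null set. For these charts, and for nonlinear ones, we prove only the sufficient conditions of Theorem 4.3.

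**Estimation.** Suppose the target is globally identified at $\theta=(\beta,\eta)$ and $\mathcal I_c\succ0$ there. On a compact parameter set, the residualized means at $\theta'$ and $\theta$ then differ by at least $c\|\theta'-\theta\|$ for some $c>0$. This follows from the derivative near $\theta$ and from compactness elsewhere. For a replicated design it is the separation hypothesis of PRP's pilot theorem, now available when $V\ne0$. The constant depends on $\theta$.

## 6 Conclusion

In the outcome–report model, positive definite information does not by itself determine even the sign of transmission. At almost every network, a surplus of two outcome equations determines strength globally. With surplus one, strength is determined exactly when the core is free of invisible bias or monotone. A just-identified composition block has a unique solution exactly when it is monotone or categorical. All these conditions depend only on the designs and the lags, so they can be checked before the current outcomes are observed.

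An exact criterion for fixed nonlinear charts remains open, as do separation bounds that are uniform in the network size.

---

# Supplementary Material

Condition (A) holds throughout. In particular, the vectors $\mathbf 1,y,y^2$ are linearly independent on every $S_i$.

We use Sard's theorem, the fact that a nonzero analytic function on a connected open set has a null zero set, and the following two results.

**Rado's theorem, defect form.** Let $\mathcal R_i$, $i\in B$, be finitely many nonempty subsets of a finite-dimensional vector space. The largest rank of a family with one member from each $\mathcal R_i$ is
$$
|B|-\max_{J\subset B}\Big\{|J|-\dim\operatorname{span}\bigcup_{i\in J}\mathcal R_i\Big\}.
$$

**Sign-change criterion.** An irreducible real polynomial that takes both signs on an open convex set divides every polynomial that vanishes on its zeros in that set. Indeed, those zeros separate the set and so have codimension one (Bochnak, Coste and Roy, 1998, Section 4.5). The common zeros of coprime polynomials have codimension at least two.

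## S1 Ranks and redundant rows

A *system* consists of a set $B$ of rows and a space $L=\mathcal X'\times\mathcal B\times V'$. Here $\mathcal X'$ is a subspace of $\mathbb R^B$, $\mathcal B$ is $\{0\}$ or $\mathbb R$, and $V'$ is a space of row-centered arrays on the rows in $B$. For $u=(x,b,v)\in L$, put
$$
F_i(u;w)=x_i+(1+b)g(w^{v_i})-g(w).
$$
Write $F(u;W)$ and $\ell(u;W)$ for the vectors with coordinates $F_i(u;w_i)$ and $\ell_i(u;w_i)$, $i\in B$.

A *root* at $W$ is a $u\in L$ with $F(u;W)=0$. The vector $u$ is *null on row $i$* if $x_i=b=0$ and $v_i=0$. In that case $F_i(u;\cdot)\equiv0$. A system is *rigid* if zero is its only root at almost every $W$.

The *full system* is $\mathcal X\times\mathbb R\times V$ on $[N]$. By (2), its nonzero roots correspond to the other equivalent targets $((1+b)\beta,W^v)$.

Since $\frac{d}{dt}g(w^{th})=\operatorname{cov}_{w^{th}}(h,y)$, the derivative of $F$ in $u$ is
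$$
D_uF(u;W)(\xi,\delta,h)=\ell\{(\xi,\delta,(1+b)h);W^v\}. \tag{S1}
$$

**Lemma S1 (Null rows).** *Each of the following implies that $u$ is null on row $i$.*

*(a) $\ell_i(u;\cdot)\equiv0$.*

*(b) For some $w\in\Delta_i$, $F_i(u;w^{t\mathbf 1_j})=0$ for all $t\in\mathbb R$ and $j\in S_i$, where $\mathbf 1_j$ is the indicator of $j$.*

*Proof.* In both cases, approaching vertex $j$ gives $x_i+by_j=0$ for every $j$. Hence $x_i=b=0$.

In (a), the midpoints of the edges then give $(v_{ij}-v_{il})(y_j-y_l)=0$, so $v_i=0$.

In (b), the row $w'=w^{v_i}$ has $g(w')=g(w)$. Differentiating at $t=0$ gives $(w'_j-w_j)\{y_j-g(w)\}=0$. Thus $w'$ and $w$ agree in all but at most one coordinate. Both sum to one, so $w'=w$ and $v_i=0$. ∎

Let $R_i\subset L^*$ be the span of the forms $\ell_i(\cdot\,;w)$, $w\in\Delta_i$, and put $d(J)=\dim\sum_{i\in J}R_i$. By Lemma S1(a),
$$
d(J)=\dim\mathcal X'_J+\dim\mathcal B+\dim V'_J\qquad(J\ne\emptyset).
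$$
By Rado's theorem, the largest rank of $\ell(\cdot\,;W)$ is
$$
|B|-\max_{J\subset B}\{|J|-d(J)\}. \tag{S2}
$$
Minors are polynomials in $W$, so this *generic rank* is attained on an open set of full measure. A row is *redundant* if deleting it does not lower the generic rank.

**Lemma S2 (One redundant equation).** *Let $\Theta$ and $\Omega$ be connected open subsets of Euclidean spaces. Let $\Phi$ be an analytic vector function on $\Theta$ and $f$ an analytic real function on $\Theta\times\Omega$. Suppose the rank of $D_\vartheta(\Phi,f)$ never exceeds the maximal rank $r$ of $D\Phi$. Then for almost every $(\vartheta,\zeta)$ and all $\vartheta'$,*
$$
\Phi(\vartheta')=\Phi(\vartheta),\quad f(\vartheta',\zeta)=f(\vartheta,\zeta)
\quad\Longrightarrow\quad f(\vartheta',\cdot)\equiv f(\vartheta,\cdot).
$$

*Proof.* Choose $r$ coordinates $\Phi_0$ of $\Phi$ whose derivative has rank $r$ somewhere. Then $\Phi_0$ is a submersion off a null set. By Sard's theorem, $\Phi_0(\vartheta)$ is a regular value for almost every $\vartheta$.

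Fix such a $\vartheta$. Its fiber under $\Phi_0$ is a manifold with countably many components. By the rank hypothesis, $f(\cdot,\zeta)$ is constant on each component, for every $\zeta$. Choose a point $\vartheta_l$ in each component. The function $f(\vartheta_l,\cdot)-f(\vartheta,\cdot)$ vanishes either identically or only on a null set. The implication therefore holds for almost every $\zeta$.

The set where the implication fails is a projection of a locally closed set, hence σ-compact. Fubini's theorem completes the proof. ∎

The same measurability argument applies when $\Phi$ and $f$ depend continuously on further variables.

**Lemma S3 (Redundant rows are identified).** *If row $i$ of a system is redundant, then at almost every $W$ every root is null on row $i$.*

*Proof.* Put $f_l(u,w)=x_l+(1+b)g(w^{v_l})$. Take $\Theta=L$, $\Phi=(f_l(\cdot,w_l))_{l\ne i}$, $f=f_i$ and $\zeta=w_i$. By (S1) and redundancy, the hypothesis of Lemma S2 holds for almost every $(w_l)_{l\ne i}$. By Fubini's theorem there is a point $u_0=(x_0,b_0,v_0)$, with $b_0\ne-1$, at which its conclusion holds for almost every $W$.

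Let $u$ be a root at $W^{v_0}$ for such a $W$, and set
$$
u'=\big(x_0+(1+b_0)x,\ (1+b_0)(1+b)-1,\ v_0+v\big)\in L.
$$
For every row $l$ and every $w$,
$$
f_l(u',w)-f_l(u_0,w)=(1+b_0)F_l(u;w^{v_{0,l}}).
$$
Lemma S2 gives $F_i(u;\cdot)\equiv0$, so $u$ is null on row $i$ by Lemma S1(b). Finally, $W\mapsto W^{v_0}$ is a diffeomorphism and preserves null sets. ∎

## S2 Uniqueness in just-identified systems

A system is *tight* if $\dim L=|B|$ and $d(J)\ge|J|+1$ for every nonempty proper $J\subset B$. By (S2), $\ell(\cdot\,;W)$ is then bijective at almost every $W$.

A direction $a\in L$ is *crossing* if $\ell_i(a;\cdot)$ takes both signs on $\Delta_i$ for every $i\in B$. The crossing directions form an open cone.

**Lemma S4 (Monotone systems).** *A tight system with no crossing direction is rigid.*

*Proof.* **Step 1: a nonzero root is null on no row.** Let $J$ be a nonempty proper subset of $B$. The vectors null on $J$ form a system on $B\setminus J$ of dimension $|B|-d(J)<|B\setminus J|$. This system has a redundant row. By Lemma S3, at almost every $W$ a root that is null on $J$ is null on a further row.

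There are finitely many sets $J$. So at almost every $W$, a nonzero root is null on no row. We show that such a root $u=(x,b,v)$ produces a crossing direction.

**Step 2: the case $b\le-1$.** The equation $F_i=0$ writes $-x_i/b$ as a convex combination of $g(w_i)$ and $g(w_i^{v_i})$. This number lies strictly between the smallest and largest lags in $S_i$. Hence $x_i+bg(\cdot)$ takes both signs, and $(x,b,0)$ is crossing.

**Step 3: the case $b>-1$.** Put $\tau(t)=\bar\beta\int_0^t(1+t'b)^{-1}dt'$, with $\bar\beta>0$ chosen so that $\tau(1)=1$. Let $a=(x,b,\bar\beta v)$. Differentiating $tx_i+(1+tb)g(w_i^{\tau(t)v_i})$ in $t$ gives
$$
0=F_i(u;w_i)=\int_0^1\ell_i\big(a;w_i^{\tau(t)v_i}\big)\,dt.
$$

Suppose $\ell_i(a;\cdot)$ does not take both signs. Then it vanishes along this path, and every point of the path is an interior extremum. With $h=\bar\beta v_i$, the first-order condition is
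$$
by+hy-\langle y\rangle h-\langle h\rangle y\in\mathbb R\mathbf 1. \tag{S3}
$$

If $h=0$, then (S3) gives $b=0$. It follows that $x_i=0$, so $u$ is null on row $i$, which was excluded.

If $h\ne0$, then $\langle h\rangle$ increases strictly along the path. Subtracting (S3) at two points shows that $h$ is a nonconstant affine function of $y$. Then (S3) gives $y^2\in\operatorname{span}(\mathbf 1,y)$, a contradiction. Hence $a$ is crossing. ∎

**Lemma S5 (Linearizable systems).** *A tight system is rigid if $V'=0$. It is also rigid if it is categorical, meaning that $\mathcal X'=0$, $\mathcal B=0$, and $V'$ is spanned by the row-centered class indicators of a partition.*

*Proof.* If $V'=0$, then $F=\ell$, which is injective at almost every $W$.

In the categorical case, let the root $v$ be the row-centering of an array $\alpha$ that is constant on classes. The equation $F_i=0$ is equivalent to $\operatorname{cov}_{w_i}(e^{\alpha_i},y)=0$. The array $e^\alpha$ is also constant on classes, so its row-centering lies in $V'$ and in the kernel of $\ell(\cdot\,;W)$. At almost every $W$ this kernel is zero. Thus $\alpha$ is constant within rows and $v=0$. ∎

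## S3 Second solutions that change strength

Call $u=(x,b,v)$ a *witness* if $b\ne-1$ and $u$ is a root at some $W$ at which $\ell(\cdot\,;W):L\to\mathbb R^B$ is onto.

**Lemma S6 (Witnesses give open sets).** *Let $u$ be a witness and put*
$$
\bar u=\Big(-\frac{x}{1+b},\,-\frac{b}{1+b},\,-v\Big).
$$
*For every neighborhood of $\bar u$, there is a nonempty open set of networks that have a root in this neighborhood.*

*Proof.* We have $F(\bar u;W^v)=-F(u;W)/(1+b)=0$. By (S1), the derivative of $F(\cdot\,;W^v)$ at $\bar u$ has the same range as $\ell(\cdot\,;W)$, so it is onto. Apply the implicit function theorem at $(\bar u,W^v)$. ∎

To construct witnesses, define
$$
R_i(u)=\operatorname{span}\{\ell_i(\cdot\,;w):w\in\Delta_i,\ F_i(u;w)=0\}.
$$
The rows of $W$ can be chosen separately. By Rado's theorem, a vector $u$ with $b\ne-1$ is therefore a witness if
$$
\dim\sum_{i\in J}R_i(u)\ge|J|\qquad\text{for every }J\subset B. \tag{S4}
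$$
The next lemma controls these spans. It concerns one row, so the index $i$ is dropped.

**Lemma S7 (One row).** *Let $v\ne0$, $b\ne-1$ and $e=\exp v$. Suppose that $F\{(x,b,v);\cdot\}$ takes both signs on $\Delta$, and that $\ell\{(\xi,\delta,h);\cdot\}$ vanishes on its zero set.*

*(a) Suppose $b\ne0$ or $b=\delta=0$. Unless $x$ is one of at most two values determined by $(b,v)$, we have $(\xi,\delta,h)=0$.*

*(b) If $x=b=\xi=\delta=0$, then $h\in\operatorname{span}(\mathbf 1,e)$.*

*Proof.* On the affine hull of $\Delta$, consider the quadratic
$$
P=\langle e\rangle F=x\langle e\rangle+(1+b)\langle ey\rangle-\langle e\rangle\langle y\rangle.
$$

**Step 1: reducibility.** If $P$ is reducible, unique factorization of its leading form gives $P=-(\langle y\rangle-\alpha)(\langle e\rangle-\kappa)$ for real $\alpha,\kappa$. Equivalently,
$$
(1+b)ey=(\alpha-x)e+\kappa y-\alpha\kappa\mathbf 1. \tag{S5}
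$$
In this case $\mathbf 1,y,e$ are independent, since otherwise (S5) would give $y^2\in\operatorname{span}(\mathbf 1,y)$. Also $\kappa\ne0$, since $y$ is nonconstant. The three coefficients in (S5) thus determine $\kappa$, $\alpha$ and $x$. So for given $(b,v)$, at most one $x$ makes $P$ reducible.

**Step 2: the irreducible case.** The sign-change criterion gives $\ell=\sigma P$ for a constant $\sigma$. Comparing leading forms and then values at the vertices gives
$$
h-\sigma e\in\mathbb R\mathbf 1,\qquad \xi\mathbf 1+\delta y=\sigma e(x\mathbf 1+by).
$$
This proves (b) when $P$ is irreducible. For (a) it suffices to show that $\sigma=0$.

If $b=\delta=0$, the second equation gives $\sigma=0$ unless $x=0$. If $b\ne0$, then $e(x\mathbf 1+by)\in\operatorname{span}(\mathbf 1,y)$ for at most one $x$. Indeed, two such values would put both $e$ and $ey$ in that span, and hence $y^2$ as well. This proves (a).

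**Step 3: the reducible case of (b).** Now (S5) reads $(y_j-\alpha)(e_j-\kappa)=0$ for all $j$. Since $e$ is nonconstant, there is one index $j_0$ with $y_{j_0}=\alpha$, and $e_j=\kappa$ exactly for $j\ne j_0$.

The zero set of $P$ in $\Delta$ is then the nonempty slice $\langle y-\alpha\mathbf 1\rangle=0$. On this slice $\ell=\langle h(y-\alpha\mathbf 1)\rangle$. The slice spans the linear hyperplane $\sum_jw_j(y_j-\alpha)=0$, so $h(y-\alpha\mathbf 1)$ is a multiple of $y-\alpha\mathbf 1$. Thus $h$ is constant off $j_0$, which means $h\in\operatorname{span}(\mathbf 1,e)$. ∎

Let $\mathcal O\subset L$ be the open set of $u$ for which every $F_i(u;\cdot)$ takes both signs. Since $F_i(ta;w)=t\,\ell_i(a;w)+O(t^2)$, a crossing direction $a$ has $ta\in\mathcal O$ for all small $t\ne0$. Lemma S7(a) and Fubini's theorem give
$$
R_i(u)=R_i\ \text{ for almost every }u\in\mathcal O,\qquad\text{if }\mathcal X'_{\{i\}}\ne0\text{ and }V'_{\{i\}}\ne0. \tag{S6}
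$$

**Lemma S8 (Witnesses with unknown strength).** *Let $\mathcal B=\mathbb R$ and $\mathcal X'_{\{i\}}\ne0$ for all $i$. Suppose that $d(J)\ge|J|$ for all $J$, and that $\dim\mathcal X'_J=|J|$ whenever $V'_J=0$. Then almost every $u\in\mathcal O$ is a witness.*

*Proof.* Take $u\in\mathcal O$ with $b\ne-1$ at which (S6) holds. If $V'_{\{i\}}=0$, then $R_i(u)$ contains a form $(\xi,\delta,h)\mapsto\xi_i+\delta g(w)$. When $V'_J=0$, these forms are independent for $i\in J$, by hypothesis.

Otherwise $J$ contains a row with $R_i(u)=R_i$, so $\sum_{i\in J}R_i(u)$ contains the form $\delta$. It then contains $R_i$ for every $i\in J$, and has dimension $d(J)\ge|J|$. Thus (S4) holds. ∎

## S4 Second solutions in a composition block

In this section the system is tight, $\mathcal B=0$, and $n=|B|$. For $a\in L$, let $a^\perp\subset L^*$ be the space of forms that vanish at $a$.

**Lemma S9 (Generic hyperplane section).** *For $a$ in an open subset of $L$ of full measure,*
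$$
\dim\sum_{i\in J}(R_i\cap a^\perp)\ge|J|\qquad\text{for every }J\subsetneq B. \tag{S7}
$$

*Proof.* Fix a nonempty $J\subsetneq B$. By tightness, the family $(R_i)_{i\in J}$ still has an independent transversal when any one member is listed twice. Generic choices $\varphi_i\in R_i$, $i\in J$, are therefore independent, and their span contains no $R_l$ with $l\in J$.

Hence there is an $a_0$ that is annihilated by every $\varphi_i$ but not by the whole of any $R_l$, $l\in J$. Choose $\varphi_i^*\in R_i$ with $\varphi_i^*(a_0)=1$. The forms
$$
\varphi_i^*(a)\varphi_i-\varphi_i(a)\varphi_i^*\in R_i\cap a^\perp
$$
depend linearly on $a$ and equal $\varphi_i$ at $a_0$. They are independent off a proper algebraic set. Now intersect over the finitely many $J$. ∎

The next lemma is the classification step. Suppose $\mathcal X'=0$, so that $L=V'$. Let $\mathcal C$ be the space of arrays that are constant within each row, and put $\widehat V=V'+\mathcal C$.

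**Lemma S10 (Squares force a partition).** *Let $\mathcal U\subset V'$ be nonempty and open. Suppose every $a\in\mathcal U$ is nonzero in each row, satisfies (S7), and satisfies*
$$
a^2\in\widehat V+\mathcal Ca. \tag{S8}
$$
*Then the system is categorical.*

*Proof.* **Step 1: two consequences of (S7).** Let $\overline V$ be the image of $\widehat V$ in
$$
\bigoplus_{i\in B}\mathbb R^{S_i}/\operatorname{span}(\mathbf 1,a_i).
$$
Condition (S7) says that its projection on any proper set $J$ of rows has dimension at least $|J|$. The vector $a$ maps to zero. Hence $\dim\overline V=n-1$, and the kernel in $V'$ is $\mathbb Ra$. For $c\in\mathcal C$ we claim:

(i) if $ca\in\widehat V$, then $c\in\mathbb R\mathbf 1$;

(ii) if $c\widehat V\subset\widehat V+\mathcal Ca$, then $c\in\mathbb R\mathbf 1$.

In (i), $ca$ is row-centered and lies in the kernel, so it is a multiple of $a$. Every $a_i$ is nonzero, so $c$ is constant.

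In (ii), multiplication by $c$ is diagonalizable and preserves $\overline V$. So $\overline V$ is the direct sum of its projections on the level sets of $c$. If there were several level sets, this sum would have dimension at least $n$.

**Step 2: completing the square.** By (S8) and (i), there is a unique $c(a)\in\mathcal C$, vanishing on the first row, with $a^2-2c(a)a\in\widehat V$. It solves a consistent linear system whose matrix is injective and whose coefficients are polynomial in $a$. It is therefore smooth on $\mathcal U$. Put
$$
\pi=\pi(a)=a-c(a),\qquad T=D\pi(a)V'+\mathbb R\mathbf 1.
$$
Then $\pi$ and $\pi^2$ lie in $\widehat V$. Since $D\pi(a)h\in h+\mathcal C$,
$$
\widehat V=D\pi(a)V'+\mathcal C=T+\mathcal C.
$$
Differentiating $\pi^2\in\widehat V$ gives $\pi T\subset\widehat V$. Consequently
$$
\pi^2T\subset\pi T+\pi\mathcal C\subset\widehat V+\mathcal Ca. \tag{S9}
$$

**Step 3: cubes.** Let $h_0\in V'$ be the row-centering of $\pi^2$. Then $\pi^2=D\pi(a)h_0+\kappa$, where $\kappa\in\mathcal C$ is smooth in $a$. Thus
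$$
\pi^3-\kappa\pi\in\pi T\subset\widehat V
$$
throughout $\mathcal U$. Differentiating in any direction of $V'$ gives
$$
3\pi^2\dot\pi-\dot\kappa\pi-\kappa\dot\pi\in\widehat V.
$$
By (S9), $\kappa\dot\pi\in\widehat V+\mathcal Ca$. The vectors $\dot\pi$ together with $\mathcal C$ span $\widehat V$, so (ii) gives $\kappa\in\mathbb R\mathbf 1$. Hence $\pi^3\in\widehat V$ throughout $\mathcal U$. Differentiating this gives $\pi^2T\subset\widehat V$.

**Step 4: all powers.** For $\tau\in T$, write $\pi\tau=\tau'+\kappa'$ with $\tau'\in T$ and $\kappa'\in\mathcal C$. Then $\kappa'\pi=\pi^2\tau-\pi\tau'\in\widehat V$, so $\kappa'a\in\widehat V$. By (i), $\kappa'\in\mathbb R\mathbf 1$. Therefore $\pi T\subset T$.

Since $\mathbf 1\in T$, the space $T$ contains every polynomial in $\pi$. These polynomials form the space $\mathcal A$ of arrays that are constant on the level sets of $\pi$. We have shown that
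$$
a\in\mathcal A+\mathcal C\subset\widehat V.
$$
There are finitely many partitions of the dyads, and finitely many proper subspaces of $V'$ cannot cover $\mathcal U$. So $\widehat V=\mathcal A+\mathcal C$ for one of the partitions. ∎

**Lemma S11 (Small witnesses).** *If the system has a crossing direction and is not categorical, it has nonzero witnesses arbitrarily close to zero.*

*Proof.* Let $\mathcal U$ be a nonempty open set of crossing directions that satisfy (S7). Every $a=(x,0,v)\in\mathcal U$ has $v_i\ne0$ for all $i$.

**Step 1: rows without a linear nuisance.** Suppose $\mathcal X'_{\{i\}}=0$. For small $t\ne0$, Lemma S7(b) shows that $R_i(ta)$ contains every form $(\xi,0,h)\mapsto\omega^{\mathsf T}h_i$ with
$$
\omega\perp\mathbf 1,\qquad \omega\perp(e^{tv_i}-\mathbf 1)/t.
$$
The space $R_i\cap a^\perp$ consists of the same forms with $\omega\perp\mathbf 1,v_i$. As $t\to0$, $(e^{tv_i}-\mathbf 1)/t$ tends to $v_i$, which is independent of $\mathbf 1$. So every element of $R_i\cap a^\perp$ is a limit of elements of $R_i(ta)$.

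**Step 2: the case $\mathcal X'\ne0$.** By Fubini's theorem in polar coordinates, we can choose $a\in\mathcal U$ and a sequence $t\to0$ along which (S6) holds at $u=ta$. Put $R_i^0=R_i$ if $\mathcal X'_{\{i\}}\ne0$, and $R_i^0=R_i\cap a^\perp$ otherwise.

By (S7), $\dim\sum_{i\in J}R_i^0\ge|J|$ for proper $J$. The sum over $B$ contains all of $a^\perp$, again by (S7). It also contains some whole $R_i$, which does not annihilate $a$. So it has dimension $n$. Linear independence is an open condition, so (S4) holds at $ta$ for small $t$ in the sequence.

**Step 3: the case $\mathcal X'=0$.** Suppose there are no nonzero witnesses near zero, and fix $a\in\mathcal U$. For small $t$, Step 1 and (S7) give (S4) at $ta$ for every proper $J$. It must therefore fail for $J=B$.

By Lemma S7(b), some nonzero $h\in V'$ then has $h_i\in\operatorname{span}(\mathbf 1,e^{ta_i})$ for all $i$. Thus there are $c_t\in\mathcal C$ of norm one with
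$$
c_t\,(e^{ta}-\mathbf 1)/t\in\widehat V.
$$
Along a subsequence, $c_t\to c_0$ with $c_0a\in\widehat V$. Statement (i) in the proof of Lemma S10 did not use (S8), and it shows that $c_0$ is a nonzero constant. Moreover,
$$
c_t\,(e^{ta}-\mathbf 1-ta)/t^2\in\widehat V+\mathcal Ca.
$$
Passing to the limit gives (S8). This holds for every $a\in\mathcal U$, so Lemma S10 makes the system categorical, a contradiction. ∎

## S5 Proof of the global identification theorem

**Step 1: ranks and part (b).** In the full system, $d(J)=\rho(J)+1$ for nonempty $J$. By (S2), the generic rank is $N-\max(s-1,0)$. The dimension of the system is $p+k+1$.

If $s=0$, then $N\le p+k$, so the rank is less than the dimension. If $s\ge1$, the two are equal exactly when $s=N-p-k$. This proves (b).

**Step 2: surplus zero.** If $s=0$, the restriction of $\ell(\cdot\,;W)$ to $b=0$ is onto on an open set of full measure. At each such $W$, the implicit function theorem gives a root for every small $b$. The identified set for strength contains an interval.

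**Step 3: surplus at least two.** Let $s\ge2$ and $i\in K$. Every maximizer contains $i$, so $|J|-\rho(J)\le s-1$ whenever $i\notin J$. By (S2), the generic rank without row $i$ is at least
$$
(N-1)-(s-2)=N-s+1.
$$
Thus row $i$ is redundant. By Lemma S3, at almost every network every root is null on $K$. Strength and the rows in $K$ are generically identified.

**Step 4: tightness of the core and blocks.** Let $s=1$, and consider the system $\mathcal X_K\times\mathbb R\times V_K$ on $K$. Its dimension is $\rho(K)+1=|K|$. Proper subsets of $K$ are not maximizers, so they satisfy $\rho(J)\ge|J|$. The system is therefore tight.

If $V_K=0$ or the core is monotone, this system is rigid by Lemma S5 or Lemma S4. Again, at almost every network every root of the full system is null on $K$.

Now suppose $s=N-p-k\ge1$. For $J\subset B_\nu$, the block system $\mathcal X^\nu\times\{0\}\times V^\nu$ has
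$$
d(J)=\rho(K_{\nu-1}\cup J)-\rho(K_{\nu-1}).
$$
No maximizer lies strictly between $K_{\nu-1}$ and $K_\nu$, so this system is tight.

A block has a crossing direction exactly when it is not monotone. To see this, use
$$
\operatorname{cov}_w(v_i,y)=\sum_{j<l}w_jw_l(v_{ij}-v_{il})(y_j-y_l).
$$
A crossing direction must have both signs in each list (4). Conversely, if each list has both signs, then $(\epsilon x,0,v)$ is crossing for small $\epsilon>0$. This follows by evaluating near the vertices and the edge midpoints.

**Step 5: extending a witness to all rows.** Let $(K^-,K^+)$ be $(\emptyset,K)$ with $s=1$, or $(K_{\nu-1},K_\nu)$. Put $B=K^+\setminus K^-$ and $Z=[N]\setminus K^+$, and let $L_B$ be the tight system on $B$ from Step 4. Suppose $L_B$ has arbitrarily small nonzero witnesses. We show that the full system has nonzero roots on an open set of networks.

Let $L^-$ and $L^+$ be the spaces of vectors null on $K^-$ and on $K^+$. They are systems on $B\cup Z$ and on $Z$. Restriction maps $L^-$ onto $L_B$ with kernel $L^+$. Since $K^+$ is a maximizer,
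$$
\rho(K^+\cup J)-\rho(K^+)\ge|J|\qquad(J\subset Z).
$$
By (S2), there is a choice $W_Z$ of the rows in $Z$ at which $\ell(\cdot\,;W_Z):L^+\to\mathbb R^Z$ is onto. By the implicit function theorem, every small $u_B\in L_B$ has a lift $u\in L^-$ that solves the equations in $Z$ at $W_Z$.

Take $u_B$ to be a small nonzero witness, with network $W_B$. Then $u$ is a root at $(W_B,W_Z)$. The map $\ell$ on $L^-$ is block triangular with surjective diagonal blocks, so $u$ is a witness for $L^-$.

Lemma S6 now gives nonzero roots on an open set of networks. The equations in $K^-$ hold for any choice of those rows. If $u_B$ has $b\ne0$, these roots can also be taken with $b\ne0$.

**Step 6: necessity in (a).** Let $s=1$ and $V_K\ne0$, and suppose the core has a crossing direction. Any $J\subset K$ with $V_J=0$ is a proper subset, so $\dim\mathcal X_J=\rho(J)\ge|J|$. Lemma S8 therefore applies to the core.

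The open set $\mathcal O$ meets every neighborhood of zero. Hence the core has arbitrarily small witnesses with $b\ne0$. By Step 5, strength is unidentified on an open set. Together with Steps 2–4, this proves (a) and its part of (d).

**Step 7: part (c).** Suppose the three conditions hold. At almost every network, every root is null on $K_0=K$. A root that is null on $K_{\nu-1}$ restricts to a root of block $\nu$. That block is rigid by Lemma S4 or Lemma S5, so the root is null on $K_\nu$. By induction the root is zero.

Conversely, each failure gives nonidentification on an open set.

- If the condition $s=N-p-k\ge1$ fails, the generic rank is less than $p+k+1$. Wherever the generic rank is attained, (S1) shows that $F(\cdot\,;W)$ has constant rank near zero. The constant rank theorem gives nonzero roots.
- If the criterion in (a) fails, Step 2 or Step 6 applies.
- If a block is neither monotone nor categorical, Lemma S11 and Step 5 apply.

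This proves (c) and (d). ∎

## S6 Proofs for the complete support and for nonlinear charts

*Proof of Corollary 4.2.* If the rows of $X$ in $J_0$ are dependent, then $|J_0|-\rho(J_0)\ge1$. Either $s\ge2$, or $s=1$ and $J_0$ is a maximizer. In the second case $K\subset J_0$, so $V_K=0$. Theorem 4.1(a) gives sufficiency in (a).

Now let $s\le1$, and let those rows be independent. The full system satisfies the hypotheses of Lemma S8. Since $N\ge4$, we can choose $\alpha$ strictly between the second smallest and second largest lags. Then $g-\alpha$ takes both signs on every $\Delta_i$, so
$$
(-b\alpha\mathbf 1,\,b,\,0)\in\mathcal O\qquad\text{for every }b\ne0.
$$
Choose $b\notin\{0,-1\}$ with $1/(1+b)\in I$, and take a witness close to this point. The vector $\bar u$ in Lemma S6 has strength ratio close to $1/(1+b)$. This proves (b), and with it necessity in (a).

In (c), $J_0$ is empty and $\rho(J)=\dim\mathcal X_J+k$ for nonempty $J$. The quantity $|J|-\dim\mathcal X_J$ is nondecreasing in $J$, so $s=\max(0,N-p-k)$. The local statement follows from Theorem 4.1(b). Global identification requires $s\ge2$ by (a). If $s\ge2$, then at almost every network every root has $b=0$ and $v_K=0$, and the hypothesis on $V$ forces $v=0$. ∎

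*Proof of Theorem 4.3.* Put $\vartheta=(\gamma,\beta,\eta)$. Equality of report means, for suitable nuisances, is equality of $A\mu(\eta)$ modulo $\operatorname{col}U$. This condition does not involve $\zeta$.

Fix a scalar coordinate $t$ of $\zeta$. It enters only the outcomes in a set $J$, which is respectively one row, a linked pair, or $\{j\}\cup\{i:j\in S_i\}$. Let $\Phi$ collect $A\mu(\eta)$ modulo $\operatorname{col}U$ and the outcome means outside $J$. Then $\Phi$ does not depend on $t$.

Because $J$ is dispensable and minors are analytic, $D\Phi$ attains full column rank for almost every value of the other coordinates of $\zeta$. Apply Lemma S2 to each outcome mean in $J$, and repeat for each coordinate $t$. For almost every $(\vartheta,\zeta)$, every equivalent $\vartheta'$ then has the same outcome means as $\vartheta$ when any one coordinate of $\zeta$ is varied.

In (a) and (b), put
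$$
u=\big(X(\gamma'-\gamma)/\beta,\ \beta'/\beta-1,\ \mu(\eta')-\mu(\eta)\big).
$$
Varying the offset of dyad $(i,j)$ moves $w_i$ along the curve $w_i^{t\mathbf 1_j}$. By Lemma S1(b), $u$ is null on every row.

In (c), comparing coefficients of $y_j$ in row $i$ gives $\beta'W'_{ij}=\beta W_{ij}$ for every $j\in S_i$. Summing over $j$ gives $\beta'=\beta$, and hence $W'=W$.

In every case, injectivity of $\mu$ gives $\eta'=\eta$. Equivalence of targets does not depend on $\gamma$, so the conclusion holds for almost every $(\beta,\eta,\zeta)$. ∎
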